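\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\tfl}{\Rrightarrow}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\tr}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}

\title{From polygraphs to termination of\\ first-order functional programs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{em}
\noindent\textbf{Abstract --} Yves Guiraud proved that a first-order functional program, that is, a left-linear and weakly orthogonal constructor system, terminates whenever its polygraphic program does. We give a short proof by structural induction. It compares circuits up to an arbitrary upper factor, and so needs neither the convergence of the structure rules nor their normal forms. Newman's lemma and the critical pair lemma are the only results used without proof. The argument shows that local confluence can replace weak orthogonality and that the erasure rules can be dropped. It also gives Guiraud's reduced translations for general left-linear systems and for planar linear ones. Finally, we reprove one of his two criteria on interpretations and give a counterexample to the other.
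\end{em}

\section{Introduction}

One way to prove that a left-linear term rewriting system (TRS) terminates is to translate it into a rewriting system on circuits. These systems are Albert Burroni's polygraphs~\cite{Burroni}, and the translation is due to Yves Lafont~\cite{Lafont}. A circuit has no variables. Its arguments are permuted, copied and erased by gates $\tau$, $\delta$ and $\epsilon$, whose behaviour is described by many additional \emph{structure rules}. Yves Guiraud showed that termination of the whole polygraph implies termination of the TRS~\cite{G06}, and then examined which structure rules can be left out~\cite{G07}. The main result of the latter paper, its theorem~3.3.2, concerns first-order functional programs, which are the left-linear, weakly orthogonal constructor systems: for them, it suffices to keep the structure rules that move a constructor through $\tau$, $\delta$ or $\epsilon$.

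The difficulty is visible on the following program, with constructors $0$ and $c$:
\[
F(x)\to G(H(x)),\qquad G(y)\to c(y,y),\qquad H(0)\to 0.
\]
The term $F(x)$ reduces to $c(H(x),H(x))$. The corresponding circuit computation stops with a single gate $H$ above a gate $\delta$, because no rule copies a function. So the reduced polygraph does not, in general, lead from the translation of a term to the translations of its reducts.

The proof in~\cite{G07}, which is the only one we know of, therefore goes through the whole polygraph. It gets an infinite innermost reduction from a theorem of Bernhard Gramlich and lifts it using all the structure rules. It then decomposes the resulting circuits to show that each computation step can be performed ahead of the forbidden structure steps. This rests on the convergence of the structure rules and on the shape of their normal forms. That convergence is a substantial theorem of~\cite{G06}: termination requires a purpose-built order, and confluence requires the analysis of infinitely many critical pairs.

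Our proof stays inside the reduced polygraph and never normalizes a circuit. We write $f\succ g$ when $f$ reduces, in at least one step, to $g$ \emph{with any circuit whatsoever plugged above it}. This relation has no infinite descending chain if the polygraph terminates, since the upper parts just pile up. We send a term to its syntax tree, with bare wires in place of variables and of irreducible function calls such as $H(x)$. Each innermost step makes this tree decrease: the leftover structure gates and the blocked calls all go into the upper part, which is never examined again. A short, classical argument then takes us from innermost termination to termination.

The statement we obtain is stronger than the original one. It holds for all left-linear, locally confluent constructor systems, as suggested in~\cite[remark~3.3.4]{G07}, and it does not require the erasure rules.

Several ingredients have precedents. Lemma~\ref{L:slide} is a directed form of Burroni's naturality equations; for closed constructor terms, compare~\cite[example~1.24]{BG}. The relation $\succ$ is analogous to the usual combination of a rewrite relation with the subterm order, and leaving garbage in place is common in term graph rewriting~\cite{Plump}. Martin Avanzini and Georg Moser dispose of irreducible calls in a similar way, by replacing them with a constant~\cite{AM}. Lemma~\ref{L:inner} is a special case of Gramlich's theorem~\cite{Gramlich}. We prove it by normalizing the substitutions along a chain of minimal non-terminating terms, an argument from the theory of dependency pairs~\cite{AG,GTS}.

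Section~\ref{S:defs} contains only definitions. In section~\ref{S:results}, we prove the simulation result~(\ref{SS:sim}), read off the general and planar linear cases~(\ref{SS:general}), and prove the main theorem~(\ref{SS:fun}). The last part~(\ref{SS:int}) is independent of the others and deals with the two remaining criteria of~\cite{G07}. Our reference for term rewriting is~\cite{BN}.

\section{Polygraphs, interpretations and translations}
\label{S:defs}

\subsection{Polygraphs}

\begin{definition}
A \emph{polygraph} has cells in three dimensions. Its \emph{$1$-cells} are sorts, drawn as wires, and words of sorts are called \emph{$1$-paths}. Its \emph{$2$-cells} are gates $\phi:x\Rightarrow y$, with a $1$-path $x$ of inputs at the top and a $1$-path $y$ of outputs at the bottom. They freely generate a strict monoidal category, whose morphisms are the \emph{$2$-paths}, or circuits. We write $f\star_0 g$ for $f$ beside $g$ and $f\star_1 g$ for $f$ above $g$, and we identify a $1$-path with its identity $2$-path. Both compositions are associative and unital, and they satisfy the \emph{exchange law}
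\[
(f\star_1 g)\star_0(f'\star_1 g')=(f\star_0 f')\star_1(g\star_0 g').
\]
The \emph{$3$-cells} are rules $a\tfl b$ between $2$-paths with the same inputs and the same outputs. Such a rule generates the \emph{steps}
\[
f\star_1(x\star_0 a\star_0 y)\star_1 g\ \tfl\ f\star_1(x\star_0 b\star_0 y)\star_1 g .
\]
We write $\tfl^*$ for a finite sequence of steps and $\tfl^+$ for a non-empty one. The polygraph \emph{terminates} if there is no infinite sequence of steps.
\end{definition}

A step remains a step when it is composed with a $2$-path, by $\star_0$ or $\star_1$, on either side. Removing $3$-cells preserves termination.

\subsection{Polygraphic interpretations}

The following notion is used only in~\ref{SS:int}.

\begin{definition}
Let $X$ be a non-empty ordered set, and let $M$ be a commutative monoid with a terminating strict order for which addition is strictly monotone. An \emph{interpretation into $(X,\ast,M)$} gives each $2$-path $f$, with $m$ inputs and $n$ outputs, a monotone \emph{current} $f_*:X^m\to X^n$ and a monotone \emph{heat} $[f]:X^m\to M$. Identities have identity current and zero heat, and
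\begin{align*}
(f\star_0 g)_*&=f_*\times g_*, & [f\star_0 g](\vec a,\vec b)&=[f](\vec a)+[g](\vec b),\\
(f\star_1 g)_*&=g_*\circ f_*, & [f\star_1 g]&=[f]+[g]\circ f_* .
\end{align*}
Each $3$-cell $f\tfl g$ must satisfy $f_*\geq g_*$ and $[f]>[g]$ pointwise.
\end{definition}

\subsection{Polygraphic translations of term rewriting systems}

Throughout, $\Sigma$ is a many-sorted, left-linear TRS, with set of operations $\Sigma_2$. As usual, in a rule $l\to r$, the term $l$ is not a variable and contains all the variables of $r$. We recall the translation $\Pol(\Sigma)$ of~\cite{Lafont,G06,G07}.

The $1$-cells are the sorts. The $2$-cells are the operations, each with one output, and the \emph{structure $2$-cells} $\tau:\xi\star_0\zeta\Rightarrow\zeta\star_0\xi$, $\delta:\xi\Rightarrow\xi\star_0\xi$ and $\epsilon:\xi\Rightarrow\ast$, where $\xi,\zeta$ are sorts and $\ast$ is the empty word. A \emph{structure $2$-path} $S$ is one made of structure $2$-cells only. It sends a list of terms $\vec u$, whose sorts match its inputs, to a list $\vec u\cdot S$, computed gate by gate:
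\[
(u,v)\cdot\tau=(v,u),\qquad (u)\cdot\delta=(u,u),\qquad (u)\cdot\epsilon=().
\]
This action selects entries by their positions, so it commutes with substitutions.

For a term $t$, let $\var(t)$ be the list of its variables from left to right, with repetitions. The \emph{tree} $\overline t$ is the $2$-path defined as follows: the tree of a variable is the wire of its sort, and the tree of $\phi(t_1,\dots,t_n)$ is $(\overline{t_1}\star_0\dots\star_0\overline{t_n})\star_1\phi$. Each rule $l\to r$ gives a \emph{computation $3$-cell}
\begin{equation}\label{E:comp}
\overline l\ \tfl\ S\star_1\overline r,\qquad\text{where $S$ is a structure $2$-path with }\var(l)\cdot S=\var(r).
\end{equation}
The standard translation makes a particular choice of $S$. It is an identity when $\var(l)=\var(r)$, and it contains no $\delta$ when $\var(r)$ has no repetition. These two conventions matter only in theorems~\ref{T:planar} and~\ref{T:nondup}; our other theorems hold for every choice of $S$.

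Each operation $\phi:x\Rightarrow\xi$ gives two \emph{permutation} $3$-cells for each sort $\zeta$, a \emph{duplication} $3$-cell and an \emph{erasure} $3$-cell:
\begin{align*}
(\phi\star_0\zeta)\star_1\tau&\tfl\tau_{x,\zeta}\star_1(\zeta\star_0\phi), &
\phi\star_1\delta&\tfl\delta_x\star_1(\phi\star_0\phi),\\
(\zeta\star_0\phi)\star_1\tau&\tfl\tau_{\zeta,x}\star_1(\phi\star_0\zeta), &
\phi\star_1\epsilon&\tfl\epsilon\star_0\dots\star_0\epsilon .
\end{align*}
Here $\tau_{x,\zeta}$, $\tau_{\zeta,x}$ and $\delta_x$ are structure $2$-paths, the first two made of gates $\tau$ only, such that
\[
(\vec u,w)\cdot\tau_{x,\zeta}=(w,\vec u),\qquad (w,\vec u)\cdot\tau_{\zeta,x}=(\vec u,w),\qquad \vec u\cdot\delta_x=(\vec u,\vec u).
\]
Finally, $\Pol(\Sigma)$ has a family $\Delta_3^1$ of $3$-cells between structure $2$-paths, which we never use.

\section{Termination from reduced polygraphic translations}
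\label{S:results}

\subsection{Simulation up to an upper factor}
\label{SS:sim}

Fix a set $A$ of operations that contains every operation occurring strictly below the root of a left-hand side. In the main theorem, $A$ is the set of constructors. Let $\Pol_A$ be obtained from $\Pol(\Sigma)$ by keeping, among the $3$-cells, only the computation ones and the permutation and duplication ones of the operations in $A$. In this subsection, all steps between $2$-paths are taken in $\Pol_A$.

\begin{definition}
We write $f\succeq g$ if $f\tfl^* h\star_1 g$ for some $2$-path $h$, and $f\succ g$ if $f\tfl^+ h\star_1 g$ for some $2$-path $h$.
\end{definition}

Thus $f$ and $g$ have the same outputs, but their inputs may differ. Taking $h=f$ shows that $f\succeq g$ always holds when $g$ is the identity on the outputs of $f$.

\begin{lemma}\label{L:order}
The relation $\succeq$ is reflexive and transitive. If $f\succeq g$ and $f'\succeq g'$, then $f\star_0 f'\succeq g\star_0 g'$. If $f\succeq g$, then $f\star_1 k\succeq g\star_1 k$. In transitivity and in these two implications, a strict premise gives a strict conclusion. If $\Pol_A$ terminates, there is no infinite chain $f_0\succ f_1\succ\cdots$.
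\end{lemma}

\begin{proof}
For reflexivity, take $h$ to be an identity. If $f\tfl^*h\star_1 g$ and $f'\tfl^*h'\star_1 g'$, then $f\star_1 k\tfl^*h\star_1(g\star_1 k)$ and, by the exchange law, $f\star_0 f'\tfl^*(h\star_0 h')\star_1(g\star_0 g')$. Reductions $f_n\tfl^*h_n\star_1 f_{n+1}$ concatenate into
\[
f_0\ \tfl^*\ h_0\star_1 f_1\ \tfl^*\ h_0\star_1 h_1\star_1 f_2\ \tfl^*\ \cdots
\]
None of these constructions loses a step, which gives the remaining assertions.
\end{proof}

We use this lemma freely from now on.

\begin{definition}
A term is \emph{inert} if it is a variable, or a normal form whose root is not in $A$. A \emph{value} is a term built from inert terms with zero or more operations of $A$. The \emph{trunk} $\tr t$ of a term $t$ is the $2$-path
\[
\tr t=\begin{cases}\text{the wire of the sort of $t$}&\text{if $t$ is inert,}\\ \tr{\vec u}\star_1\phi&\text{if $t=\phi(\vec u)$ is not inert,}\end{cases}
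\]
where $\tr{u_1,\dots,u_n}$ stands for $\tr{u_1}\star_0\dots\star_0\tr{u_n}$.
\end{definition}

Since the trunk of an inert term is an identity, every term $\phi(\vec u)$ satisfies
\begin{equation}\label{E:node}
\tr{\vec u}\star_1\phi\ \succeq\ \tr{\phi(\vec u)},\qquad\text{with equality if $\phi\in A$ or $\phi(\vec u)$ is reducible.}
\end{equation}
Let $t$ be a term and $\sigma$ a substitution. By induction on $t$, applying~\eqref{E:node} at each of its operations, we get
\begin{equation}\label{E:subst}
\tr{\var(t)\sigma}\star_1\overline t\ \succeq\ \tr{t\sigma},\qquad\text{with equality if $t$ is a left-hand side.}
\end{equation}
Indeed, for a left-hand side $t$, the operations below the root are in $A$ and $t\sigma$ is reducible.

\begin{lemma}\label{L:slide}
If $S$ is a structure $2$-path and $\vec v$ is a list of values matching its inputs, then $\tr{\vec v}\star_1 S\succeq\tr{\vec v\cdot S}$.
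\end{lemma}

\begin{proof}
The claim holds for identities and, by lemma~\ref{L:order}, passes to $\star_0$- and $\star_1$-composites. So it holds for $S$ and $\vec v$ as soon as it holds for each gate of $S$ with the values that reach this gate. It is trivial for $\epsilon$, and for a gate that receives only inert terms, because the right-hand side is then an identity.

For $\tau$ receiving $(v,w)$, we use induction on the sum of the sizes of $v$ and $w$. By symmetry, suppose that $v$ is not inert, so that $v=\phi(\vec u)$ with $\phi\in A$ and $\vec u$ a list of values. Then
\[
\tr{v,w}\star_1\tau\ \tfl\ \tr{\vec u,w}\star_1\tau_{x,\zeta}\star_1(\zeta\star_0\phi)\ \succeq\ \tr{w,\vec u}\star_1(\zeta\star_0\phi)\ =\ \tr{w,v}.
\]
The induction hypothesis applies because each gate of $\tau_{x,\zeta}$ is a $\tau$ that receives the entries at two different positions of $(\vec u,w)$.

For $\delta$ receiving $v=\phi(\vec u)$ with $\phi\in A$, we use induction on the size of $v$:
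\[
\tr v\star_1\delta\ \tfl\ \tr{\vec u}\star_1\delta_x\star_1(\phi\star_0\phi)\ \succeq\ \tr{\vec u,\vec u}\star_1(\phi\star_0\phi)\ =\ \tr{v,v}.
\]
Here each $\delta$ of $\delta_x$ receives an entry of $\vec u$, and the other gates have already been treated.
\end{proof}

\begin{proposition}\label{P:sim}
Suppose that $t\to t'$ replaces a subterm $l\sigma$ with $r\sigma$, where $l\to r$ is a rule and $\sigma$ sends the variables of $l$ to values. Then $\tr t\succ\tr{t'}$.
\end{proposition}

\begin{proof}
We use induction on the depth of the redex. At the root, \eqref{E:comp}, \eqref{E:subst} and lemma~\ref{L:slide} give
\[
\tr{l\sigma}=\tr{\var(l)\sigma}\star_1\overline l\ \tfl\ \tr{\var(l)\sigma}\star_1 S\star_1\overline r\ \succeq\ \tr{\var(r)\sigma}\star_1\overline r\ \succeq\ \tr{r\sigma}.
\]
Otherwise $t=\phi(\vec u)$ and $t'=\phi(\vec u\,')$, and the step takes place in one argument. Since $t$ is reducible, \eqref{E:node} and the induction hypothesis give $\tr t=\tr{\vec u}\star_1\phi\succ\tr{\vec u\,'}\star_1\phi\succeq\tr{t'}$.
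\end{proof}

\begin{example}
For the program of the introduction, with $A=\{0,c\}$, the term $H(x)$ is inert. The reduction $F(x)\to G(H(x))\to c(H(x),H(x))$ gives the chain of trunks $F\succ G\succ c$. The upper factors are $H$ and $\delta$, and piling them up yields $F\tfl H\star_1 G\tfl H\star_1\delta\star_1 c$.
\end{example}

\subsection{The general and planar linear cases}
\label{SS:general}

Theorems~3.1.2 and~3.2.1 of~\cite{G07} follow at once, the first one with fewer $3$-cells.

\begin{theorem}\label{T:general}
Let $\Sigma$ be left-linear. If $\Pol(\Sigma)$ terminates once $\Delta_3^1$ and the erasure $3$-cells are removed, then $\Sigma$ terminates.
\end{theorem}

\begin{proof}
This polygraph is $\Pol_A$ for $A=\Sigma_2$. Every term is then a value, so proposition~\ref{P:sim} applies to every step, and lemma~\ref{L:order} concludes.
\end{proof}

\begin{theorem}\label{T:planar}
Let $\Sigma$ be left-linear with $\var(l)=\var(r)$ for every rule, that is, linear and planar. If its computation $3$-cells alone terminate, then $\Sigma$ terminates.
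\end{theorem}

\begin{proof}
Each $S$ in~\eqref{E:comp} is an identity. The previous proof then makes no use of lemma~\ref{L:slide}, which is the only place where other $3$-cells occur.
\end{proof}

\subsection{The case of first-order functional programs}
\label{SS:fun}

\begin{definition}
We call $\Sigma$ a \emph{constructor system} if its operations are partitioned into \emph{functions} and \emph{constructors} so that each left-hand side has a function at its root and no function elsewhere. Its \emph{polygraphic program} has, as $3$-cells, the computation ones and the permutation, duplication and erasure ones of the constructors. A \emph{first-order functional program} is a left-linear constructor system that is \emph{weakly orthogonal}: the two terms of each critical pair are equal.
\end{definition}

We use two textbook facts~\cite{BN}. By the critical pair lemma, a TRS whose critical pairs are joinable is locally confluent; this covers first-order functional programs. By Newman's lemma, a terminating and locally confluent relation is confluent. Applied to the set of terminating terms of a locally confluent TRS, it shows that each such term $t$ has a unique normal form $t{\downarrow}$.

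We write $t\to_i t'$ for a step that contracts a redex $l\sigma$ where $\sigma$ sends the variables of $l$ to normal forms. In a constructor system, these are the innermost steps. They are stable under contexts, and every reducible term admits one, at a smallest redex. Hence $t\to_i^*t{\downarrow}$ for every terminating term $t$ of a locally confluent TRS.

\begin{lemma}[Gramlich]\label{L:inner}
A locally confluent constructor system terminates if $\to_i$ does.
\end{lemma}

\begin{proof}
Call $t=\phi(t_1,\dots,t_n)$ \emph{minimal} if it does not terminate but all the $t_j$ do, and put $t^\circ=\phi(t_1{\downarrow},\dots,t_n{\downarrow})$. A non-terminating system has a minimal term. We show that, for each minimal $t$, there is a minimal $t'$ such that $t^\circ$ reduces by $\to_i^+$ to a term containing $(t')^\circ$. Iterating this gives an infinite $\to_i$-reduction.

An infinite reduction from $t$ has a first step at the root, say $l\sigma\to r\sigma$ with $l=\phi(p_1,\dots,p_n)$. Then $t_j\to^*p_j\sigma$, and $r\sigma$ does not terminate. For each variable $x$ of $l$, the term $x\sigma$ is a subterm of some $p_j\sigma$, so it terminates; put $x\theta=(x\sigma){\downarrow}$. The term $p_j\theta$ is a reduct of $t_j$, and it is a normal form because $p_j$ contains no function. Hence $t^\circ=l\theta\to_i r\theta$.

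Let $q$ be a smallest subterm of $r$ such that $q\sigma$ does not terminate. It is not a variable, so $q=\psi(q_1,\dots,q_m)$, and $t'=q\sigma$ is minimal. Each $q_j\theta$ is a reduct of the terminating term $q_j\sigma$, so $q_j\theta\to_i^*(q_j\sigma){\downarrow}$. Thus the subterm $q\theta$ of $r\theta$ satisfies $q\theta\to_i^*(t')^\circ$.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Sigma$ be a first-order functional program or, more generally, a left-linear and locally confluent constructor system. If its polygraphic program terminates, or merely terminates once the erasure $3$-cells are removed, then $\Sigma$ terminates.
\end{theorem}

\begin{proof}
Let $A$ be the set of constructors, so that $\Pol_A$ terminates. By induction on its size, every normal form is a value. So $t\to_i t'$ implies $\tr t\succ\tr{t'}$, by proposition~\ref{P:sim}. Hence $\to_i$ terminates by lemma~\ref{L:order}, and $\Sigma$ terminates by lemma~\ref{L:inner}.
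\end{proof}

\begin{remark}
Local confluence is used only for lemma~\ref{L:inner}. For any left-linear constructor system, termination of the polygraphic program still implies innermost termination.
\end{remark}

\subsection{Conditions on interpretations}
\label{SS:int}

Letting the leftovers accumulate also proves theorem~3.4.1 of~\cite{G07}.

\begin{theorem}\label{T:nondup}
Let $\Sigma$ be left-linear, with no variable repeated in a right-hand side. If its computation $3$-cells admit an interpretation into $(X,\ast,M)$ with $\tau_*(a,b)=(b,a)$, then $\Sigma$ terminates.
\end{theorem}

\begin{proof}
Fix an element of $X$. Let $c(t)$ and $e(t)$ be the current and the heat of $\overline t$ when all its inputs receive this element. We claim that $t\to t'$ implies $c(t)\geq c(t')$ and $e(t)>e(t')+m$ for some $m\in M$.

For a root step $l\sigma\to r\sigma$, let $\vec a$ and $\vec b$ be the images under $c$ of the lists $\var(l)\sigma$ and $\var(r)\sigma$. The path $S$ of~\eqref{E:comp} contains no $\delta$, so $S_*(\vec a)=\vec b$. Hence $c(l\sigma)=\overline l_*(\vec a)\geq\overline r_*(\vec b)=c(r\sigma)$ and
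\[
e(l\sigma)=\sum_{x\in\var(l)}e(x\sigma)+[\,\overline l\,](\vec a)\ >\ \sum_{x\in\var(l)}e(x\sigma)+[S](\vec a)+[\,\overline r\,](\vec b)=e(r\sigma)+m,
\]
where $m$ is the sum of $[S](\vec a)$ and of the $e(x\sigma)$ for the variables $x$ of $l$ absent from $r$. The claim passes to contexts because the maps $\phi_*$ and $[\phi]$ are monotone. An infinite reduction would thus give $e(t_0)>e(t_1)+m_1>e(t_2)+m_2+m_1>\cdots$, which is impossible in $M$.
\end{proof}

\begin{remark}
The last criterion of~\cite{G07}, theorem~3.4.3, does not hold as stated there. It starts from an interpretation of the computation $3$-cells in which $X$ is well-founded and $M$ consists of the finite multisets over $X$, with the multiset order. It asserts termination of $\Sigma$ under the following conditions:
\begin{itemize}
\item $\delta_*(a)=(a,a)$, $\tau_*(a,b)=(b,a)$, and the structure $2$-cells have empty heat;
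\item $\phi_*(\vec a)\geq a_j$ and $\{\phi_*(\vec a)\}>[\phi](\vec a)$, for every operation $\phi$ and every $j$;
\item $[\phi](\vec a)>\{a_j\}$ whenever a rule $\phi(p_1,\dots,p_n)\to r$ repeats a variable of $p_j$ in $r$.
\end{itemize}
Consider the single rule $F(s(x),y)\to F(y,y)$. Take $X=\mathbb N$, interpret the structure $2$-cells as required, and put
\[
s_*(a)=a+1,\quad [s](a)=\{0\},\quad F_*(a,b)=\max(a,b)+2,\quad [F](a,b)=\{b+1\}.
\]
On the input $(a,b)$, the two sides of the computation $3$-cell have currents $\max(a+1,b)+2\geq b+2$ and heats $\{0,b+1\}>\{b+1\}$. All three conditions hold, the last one being required only for $F$ and $j=2$. Yet $F(s(x),s(x))$ rewrites to itself. The point is that a multiset can exceed each of two multisets without exceeding their sum. The other theorems of~\cite{G07} do not depend on this one.
\end{remark}

\section{Conclusion}

To transfer termination from a polygraph to a left-linear TRS, it is enough to reach the trunk of each reduct below an arbitrary circuit. With this weaker requirement, one inductive simulation gives the three reduced translations of~\cite{G07}, independently of the convergence of the structure rules. For left-linear constructor systems, the polygraphic part of the argument yields innermost termination with no confluence assumption, and local confluence turns it into termination.

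The simulation uses left-linearity in~\eqref{E:comp}, where the source of a computation $3$-cell is a tree. Without it, a later step might need a gate $\delta$ that has been left in the upper factor, so our argument does not cover such systems.

\end{document}
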